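\documentclass{article}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Tight bounds on the convergence time of ordered budget games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In an \emph{ordered budget game}, each resource spends its budget on tasks in the order of their arrival.
Drees, Riechers and Skopalik showed that $n$ players with two strategies each may need about $2^{n/2}$ steps to reach an equilibrium.
We raise this bound to the optimal value $2^n-1$, in a game of polynomial size in which there is never more than one unilateral improvement to choose from.
We also show that predicting the resulting equilibrium is {\sf PSPACE}-complete.
Finally, we consider games with at most $q$ strategies per player and at most $d$ positive demands per strategy.
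For $n,d\ge3$ and $q\ge2$, the longest improvement sequence has length $q^{\Theta(d\log(1+n/d))}$ in the worst case.
In particular, convergence takes polynomially many improvement steps if $q$ and $d$ are fixed.
\end{abstract}

\section{Introduction}

Many markets favor those who came first.
A server gives a new job only the capacity that the running jobs leave unused, and a client pays her existing contracts before she considers a new offer.
Drees, Riechers and Skopalik \cite{DRS14} model such situations as \emph{ordered budget games}.
Players choose tasks, tasks place demands on resources, and each resource serves a queue of tasks until its budget is exhausted.
A newly chosen task joins the end of the queue.

Under this rule, a strategy change harms no other player.
Selfish improvements therefore increase the social welfare and eventually lead to a pure Nash equilibrium.
In an empty market, an equilibrium is even easy to construct, since it suffices to let the players enter one at a time.
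A market that is already running has to get there from its current state.
We study how long this takes, which features of the game are responsible for the delay, and whether the outcome can be predicted.

\subsubsection*{Related Work}

The closest result is the final theorem of \cite{DRS14}.
It gives games of polynomial size with $2k-1$ players and two strategies per player in which best responses need at least $2^k-1$ steps.
For $n$ players this is $2^{(n+1)/2}-1$.
The construction is a recursive counter and resolves simultaneous moves by fixed priorities.
We reuse its idea that slow players release budget to pay for further moves of fast players.
We are not aware of a stronger lower bound for ordered budget games, or of a general upper bound better than the number of strategy profiles.
Later work has concentrated on standard budget games, where budgets are shared proportionally.
It covers approximate equilibria \cite{DFRS15} as well as singleton and matroid strategy spaces \cite{DFRS17}.
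A related seniority rule for scheduling games is considered by Lavie and Tamir \cite{LT25}.

Long improvement sequences are a classical topic.
Klee and Minty \cite{KM72} made the simplex method visit every vertex of a deformed cube.
The path through the cube that we use is the reflected Gray code, and the rules that keep our players on it are those of the Chinese rings puzzle \cite[Section~7.2.1.1]{Knuth}.
Finding a local optimum reachable from a given solution is {\sf PSPACE}-hard for many local search problems \cite{PSY90}, including congestion games \cite{FPT04}.
Two of our devices, geometrically separated payoff scales and resources that act as locks, are familiar from such constructions, see for example \cite{SV08}.
Monien and Tscheuschner \cite{MT10} showed that there are weighted graphs of maximum degree four with initial cuts from which every sequence of improving flips to a local maximum cut is exponentially long.

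These results do not transfer directly.
In a congestion game, a player can switch back and forth because other players lower her payoff in between.
In an ordered budget game, each of her moves has to give her more than she has ever had before.

\subsubsection*{Our Contribution}

We determine the worst case for two strategies per player exactly.
There is a game of polynomial size with $n$ players whose only sequence of unilateral improvements from a given state to an equilibrium has $2^n-1$ steps, and no improvement sequence can be longer (Theorem~\ref{thm:gray}).
This raises the base of the exponential bound in \cite{DRS14} from $\sqrt2$ to $2$ and makes it independent of any rule for selecting players or breaking ties.
Predicting the equilibrium reached is {\sf PSPACE}-complete, even with two strategies per player and a unique such sequence (Theorem~\ref{thm:pspace}).

We then relate the convergence time to the \emph{width} of a game, the largest number of positive demands in one strategy.
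Let $T(n,q,d)$ be the maximum length of an improvement sequence in games with at most $n$ players, at most $q$ strategies per player and width at most $d$.
In Section~\ref{sec:width} we prove
\[
T(n,q,d)=
\begin{cases}
\mathcal O(n^2q^2) & \text{if } d=1,\\
q^{\Theta(\log n)} & \text{if } d=2,\ n\ge4,\ 2\le q\le n,\\
q^{\Theta(d\log(1+n/d))} & \text{if } d\ge3,\ n\ge3,\ q\ge2,
\end{cases}
\]
where all hidden constants are absolute.
The upper bounds hold for arbitrary budgets and demands, and they allow steps by coalitions in which every member gains.
The lower bounds use only unilateral steps.
For $d\ge11$, they are attained by sequences in which every step is the only unilateral improvement available.

\section{Model}
\label{sec:model}

An \emph{ordered budget game} has players $1,\ldots,n$ and a set of resources, where resource $r$ has a budget $b_r$.
Every player has her own set of tasks, and a task $t$ has a demand $t(r)\ge0$ on each resource $r$.
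A strategy of player $i$ is a set of her tasks, and $\mathcal S_i$ denotes her set of strategies.
A \emph{state} consists of a strategy profile and a total order $\prec_r$ of the tasks for each resource $r$.
The tasks in the chosen strategies are \emph{active}.
An active task $t$ receives\footnote{The case distinction printed in \cite{DRS14} omits the demand of $t$ itself when testing whether $t$ is fully served. We use the intended rule, which meets the requirement made there that no resource pays out more than its budget.}
\[
u_{t,r}=\min\Big\{t(r),\ \Big(b_r-\sum_{t'\text{ active},\ t'\prec_r t}t'(r)\Big)^+\Big\}
\]
from $r$, where $y^+=\max\{y,0\}$.
The utility of a player is the total amount received by her active tasks.
When strategies change, the tasks that become active move to the end of every order, arranged arbitrarily among themselves.
All other tasks keep their relative order.

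A \emph{connection} of a strategy $s$ is a pair $(t,r)$ with $t\in s$ and $t(r)>0$.
The \emph{width} of a game is the largest number of connections of a strategy.
In all games that we construct, each strategy is a single task.
For computational questions, strategies are listed explicitly and numbers are rational and written in binary.

In an \emph{improvement step}, a nonempty set of players change their strategies and each of them strictly gains.
The step is \emph{unilateral} if only one player moves.
A state without a unilateral improvement step is a pure Nash equilibrium (NE).
The length of an \emph{improvement sequence} is its number of steps.
A unilateral improvement sequence is \emph{forced} if it ends in a NE and every earlier state admits exactly one unilateral improvement step.

In \cite{DRS14}, players who could each improve alone may also move simultaneously, in which case some of them may lose.
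These dynamics have to follow a forced sequence as well, whatever the tie-breaking rule.
Our upper bounds concern improvement steps as defined above.

\begin{lemma}[cf.\ \cite{DRS14}]
\label{lem:basic}
Along an improvement sequence, no utility decreases and no strategy profile occurs twice.
\end{lemma}

\begin{proof}
A task that stays active gets no new active task in front of it, so players who do not move lose nothing.
Hence the sum of all utilities strictly increases.
This sum equals $\sum_r\min\{b_r,\sum_{t\text{ active}}t(r)\}$ and depends only on the strategy profile.
\end{proof}

\section{Games with Prescribed Dynamics}
\label{sec:blueprint}

We describe our constructions in a language that hides the queues.
A \emph{blueprint} has players $1,\ldots,n$ with finite strategy sets $\mathcal S_i$, bonuses $c_i:\mathcal S_i\to\mathbb Z$, and three kinds of components.
Below, $x=(x_1,\ldots,x_n)$ is a profile, each $\theta$ is a positive integer, and each $a_j$ maps $\mathcal S_j$ to the nonnegative integers.

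\begin{itemize}
\item A \emph{meter} owned by player $i$ is given by $\theta$ and functions $a_j$ for $j\ge i$.
It \emph{reads} the players $j>i$ with $a_j\not\equiv0$.
Its \emph{shortfall} in $x$ is
\[
\min\Big\{a_i(x_i),\ \Big(\sum_{j\ge i}a_j(x_j)-\theta\Big)^+\Big\}.
\]
This is the demand of $i$ that remains unserved if she is last in a queue with budget $\theta$.
\item A player may have one \emph{lock}. It is a set of strategies of other players, called her \emph{keys}.
She is \emph{locked} in $x$ if one of her keys is used in $x$.
\item A \emph{constraint} is an inequality $\sum_j a_j(x_j)\le\theta$.
\end{itemize}
The \emph{score} $V_i(x)$ is $c_i(x_i)$ minus the shortfalls of all meters owned by $i$.

A \emph{script} is a sequence $x^0,\ldots,x^L$ of profiles that satisfy all constraints, in which consecutive profiles differ in the strategy of exactly one player.
We also require that every key used in $x^0$ belongs to a player with a smaller index than the player it locks.
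At time $\tau$, the \emph{entry profile} of $i$ is the profile created by her most recent move, or $x^0$ if she has not moved yet.
Her \emph{stored score} $v_i(\tau)$ is her score in that profile.
We consider three conditions, each for all applicable times $\tau$.

\begin{itemize}
\item[(S1)] The player $i$ who moves from $x^\tau$ to $x^{\tau+1}$ is unlocked in $x^\tau$, and $V_i(x^{\tau+1})>v_i(\tau)$.
\item[(S2)] This player is not read by any meter that has a positive shortfall in the current entry profile of its owner.
\item[(S3)] Every other change of $x^\tau$ by a single unlocked player $j$ leads to a profile $y$ that violates a constraint or has $V_j(y)<v_j(\tau)$. For $\tau=L$, this applies to every such change.
\end{itemize}

\begin{lemma}
\label{lem:compile}
From a blueprint and a profile $x^0$, one can compute in polynomial time an ordered budget game with the same players and strategies, and an initial state, with the following properties.
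Every script starting in $x^0$ that satisfies (S1) and (S2) is a unilateral improvement sequence from this state.
If it also satisfies (S3), it is forced.
A strategy $s$ of player $j$ has at most one connection to a private resource, one for each meter or constraint with $a_j(s)>0$, one for the lock of $j$, one for each lock of which $s$ is a key, and no others.
\end{lemma}

\begin{proof}
Let $A$ be the sum of all values $a_j(s)$ in all meters and let $M=A+\max_{i,s}|c_i(s)|$.
Then $|V_i|\le M$.
Set $\lambda_i=(A+1)^i$ and $H=\lambda_n(2M+1)$.
Each strategy becomes a task of its own, and we create the following resources.
\begin{center}
\begin{tabular}{l|c|l}
Component & Budget & Demands\\ \hline
meter owned by $i$ & $\lambda_i\theta$ & $\lambda_ia_j(s)$ for $s\in\mathcal S_j$, $j\ge i$\\
constraint & $H\theta$ & $Ha_j(s)$ for $s\in\mathcal S_j$\\
lock of $i$ & $H$ & $H$ for all strategies of $i$ and all her keys
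\end{tabular}
\end{center}
Every player $i$ also gets a private resource whose budget covers each of her demands on it.
We choose the demand of $s\in\mathcal S_i$ on this resource so that the demands of $s$ on the private resource, the constraints, the meters of $i$ and the lock of $i$ add up to $Z+\lambda_ic_i(s)$.
Here $Z$ is large enough to make all private demands nonnegative.
All numbers have polynomial length.
In the initial state, the profile is $x^0$ and every resource orders the tasks by decreasing player index.

Let the players follow a script with (S1) and (S2).
We claim that at time $\tau$, the utility of every player $i$ is
\begin{equation}
\label{eq:utility}
Z+\lambda_iv_i(\tau)+\varepsilon\qquad\text{for some }0\le\varepsilon<\lambda_i.
\end{equation}
The constraints hold, so all demands on their resources are served.
Player $i$ is first in the queue of her lock.
This is true initially, and whenever she moves, no key is in use.
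Thus she receives $H$ from her own lock and nothing from the locks of others.

When the entry profile of $i$ was created, she was last in the queue of each of her meters.
She then received her demand minus $\lambda_i$ times the shortfall.
If the shortfall was zero, she is still fully served.
Otherwise, by (S2), no other player with a demand on this resource has moved since, and she still receives the same amount.
All remaining meters on which she has a demand are owned by players of smaller index.
Together they give her at most $A(A+1)^{i-1}<\lambda_i$.
This proves \eqref{eq:utility}.

Now let $i$ change her strategy in $x^\tau$, creating the profile $y$.
Her new task is last in every queue.
If she is unlocked and $y$ satisfies all constraints, her new utility is $Z+\lambda_iV_i(y)+\varepsilon'$ with $0\le\varepsilon'<\lambda_i$.
Scores are integers, so she gains if $V_i(y)>v_i(\tau)$ and loses if $V_i(y)<v_i(\tau)$.

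If she is locked, she forfeits the amount $H$ from her lock.
If $y$ violates a constraint, at least $H$ of her demand on its resource is unserved, because the demands of the other players fit into the budget.
In both cases her new utility is less than $Z+\lambda_i(M+1)-H\le Z-\lambda_iM$, so she loses.
The lemma follows.
\end{proof}

\section{Games with Two Strategies}
\label{sec:gray}

Lemma~\ref{lem:basic} limits $n$ players with two strategies each to $2^n-1$ improvement steps.
To attain this number, we make the score of every player equal to the number of moves she has made.
The difficulty is (S2): this number has to be encoded in the strategies of players who stay put until she moves again.

A \emph{test} of player $i$ is a condition $\sum_{j\ge i}a_j(x_j)\ge\theta$.
For a positive integer $w$, we can \emph{charge} the test with weight $w$, that is, subtract $w$ from the score of $i$ exactly when it holds.
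To do so, consider each $s\in\mathcal S_i$.
If $a_i(s)\ge\theta$, we lower $c_i(s)$ by $w$.
Otherwise we add a meter with budget $w(\theta-a_i(s))$ and functions $wa_j$ for $j>i$, in which $i$ has the value $w$ for $s$ and $0$ for her other strategies.
These meters have a positive shortfall only if the test holds, and they read only players who occur in it.

For strategy sets $\{0,1\}$, consider a condition of the form ``these $h$ literals are true, and so are at least $v$ of those further literals'', where $h\ge1$, $v\ge0$ and all literals belong to distinct players $j\ge i$.
This is a test of $i$: give weight $n+1$ to the first $h$ literals and weight $1$ to the others, and let $\theta=(n+1)h+v$.

\begin{theorem}
\label{thm:gray}
For every $n$, there is an ordered budget game with $n$ players, two strategies per player and description length polynomial in $n$ that has a forced sequence of length $2^n-1$.
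No game with $n$ players and two strategies per player has a longer improvement sequence.
\end{theorem}

\begin{proof}
Only the construction remains to be given.
Let $\mathcal S_i=\{0,1\}$.
For $0\le\tau<2^n$, let $\beta_1,\ldots,\beta_n$ be the binary digits of $\tau$, least significant first, and let $\beta_{n+1}=0$.
Our script is the reflected Gray code $x^\tau_i=\beta_i\oplus\beta_{i+1}$.
It contains every profile once.
We can thus regard $\beta_\ell$ as a function of the profile, namely the parity of $W_\ell=x_\ell+\cdots+x_n$.

Player $1$ has no lock.
Player $j\ge2$ is locked unless
\[
x_1=\cdots=x_{j-2}=0\quad\text{and}\quad x_{j-1}=1.
\]
There are no constraints.
The step from $x^\tau$ to $x^{\tau+1}$ is made by the smallest $j$ with $\beta_j=0$, and this player is unlocked before and after the step.
In any profile at most two players are unlocked, and in the first and the last profile only one is.
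Hence the unlocked changes of $x^\tau$ lead precisely to $x^{\tau-1}$ and $x^{\tau+1}$, as far as these exist.

Let $\rho_i(x)$ be the number of moves that $i$ has made when the script reaches $x=x^\tau$.
She makes the steps whose numbers are congruent to $2^{i-1}$ modulo $2^i$, so
\[
\rho_i(x)=\beta_i+\sum_{\ell>i}2^{\ell-i-1}\beta_\ell .
\]
Fix $i$.
For $i\le p\le n$, let $\Pi_p$ be the condition that $x_i=\cdots=x_{p-1}=0$ and $x_p=1$.
Let $\Pi_{n+1}$ be the condition $x_i=\cdots=x_n=0$.
Exactly one of these conditions holds.
Under $\Pi_{n+1}$ we have $\rho_i=0$.
Under $\Pi_p$ with $p\le n$ we have $\beta_i=\cdots=\beta_p=1-\beta_{p+1}$, and the digits $\beta_i,\ldots,\beta_{p+1}$ contribute $2^{p-i}$ to $\rho_i$ for either value of $\beta_{p+1}$.
Writing $[\cdot]$ for the indicator of a condition, we obtain
\begin{equation}
\label{eq:rho}
\rho_i=\sum_{p=i}^n[\Pi_p]\Big(2^{p-i}+\sum_{\ell\ge p+2}2^{\ell-i-1}\beta_\ell\Big).
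\end{equation}
Note that the term for $p$ does not depend on $x_{p+1}$.

We turn \eqref{eq:rho} into a score.
With $v$ ranging over the even values that $W_\ell$ can take,
\[
\beta_\ell=1-\sum_{v}\big([W_\ell\ge v]+[W_\ell\le v]-1\big).
\]
After substitution, $\rho_i$ equals $\sum_{p=i}^{n+1}\gamma_p[\Pi_p]$ for some integers $\gamma_p$, minus a nonnegative integer combination of the indicators of
\[
\Pi_p\wedge(W_\ell\ge v)\quad\text{and}\quad\Pi_p\wedge(W_\ell\le v)\qquad(\ell\ge p+2).
\]
For $\gamma=\max_p\gamma_p$ we have $\sum_p\gamma_p[\Pi_p]=\gamma-\sum_p(\gamma-\gamma_p)[\Pi_p]$.
All conditions involved are tests of $i$.
Thus a bonus of $\gamma$ and $\mathcal O(n^3)$ charged tests, with weights of $\mathcal O(n)$ bits, give $V_i=\rho_i$.

The stored score of $i$ at time $\tau$ is $\rho_i(x^\tau)$.
A move to $x^{\tau+1}$ raises the score of the moving player by one, and a move to $x^{\tau-1}$ lowers it by one.
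This gives (S1) and (S3).

For (S2), delete the moves of the players $1,\ldots,i-1$ from the script.
What remains is the Gray code on $x_i,\ldots,x_n$, in which $i$ makes the first move, the last move and every second move.
Between two consecutive moves of $i$, exactly one player $j>i$ moves.
She is unlocked, so $j=p+1$, where $\Pi_p$ holds in the entry profile of $i$.
Every test of $i$ that holds in this profile is $\Pi_p$ itself or a conjunction of $\Pi_p$ with a condition on players $\ell\ge p+2$.
Player $p+1$ occurs in none of them, which proves (S2).
Lemma~\ref{lem:compile} completes the proof.
\end{proof}

\section{Complexity of Reachable Equilibria}
\label{sec:pspace}

Some NE of an ordered budget game can always be computed in polynomial time \cite{DRS14}, and the end of the Gray code is easy to predict.
We now show that finding a NE reachable from a given state is hard in general.
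We use one copy of the previous construction to pay for the changes of each bit of a computation.

\begin{theorem}
\label{thm:pspace}
Given an ordered budget game, a state and a strategy of some player, it is {\sf PSPACE}-complete to decide whether unilateral improvement steps can lead from this state to a NE in which that strategy is used.
Hardness holds even if every player has two strategies and the given state starts a forced sequence.
\end{theorem}

\begin{proof}
States have polynomial size and steps can be guessed one at a time, so the problem is in ${\sf NPSPACE}={\sf PSPACE}$.

For hardness, take a deterministic Turing machine with a binary tape that uses polynomial space and always halts, together with an input.
We first express its computation by flips of single bits.
Using constantly many instructions per pair of state and head position, unfold the machine into a program of polynomial size over Boolean variables that are initially $0$.
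An instruction branches on a variable, assigns a constant to a variable, or halts.
The program begins by writing the input, and it halts with a designated variable equal to $1$ if and only if the machine accepts.
By inserting dummy assignments, we ensure that the control flow graph has no cycles of length one or two.

Add a marker bit for each instruction and mark the first instruction.
Suppose that only $I$ is marked.
If $I$ is a halting instruction, we halt.
If $I$ is an assignment whose variable has the wrong value, we flip that variable.
Otherwise we mark the appropriate successor of $I$.
If an instruction and one of its successors are marked, we unmark the former.
This describes the computation by polynomially many \emph{rules} on bits $z_1,\ldots,z_N$.
A rule is a conjunction of literals that fixes all markers and at most one variable, and it prescribes either one flip or halting.
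In each configuration of the run, exactly one rule holds.
After complementing the first marker, the run starts in $z=0$.
It halts after fewer than $2^N$ flips, and we let $z_1$ be the designated variable.

For every $h\le N$, take a copy of the blueprint from Theorem~\ref{thm:gray} with $N+2$ players and call it counter $h$.
Its first player is its \emph{head}, and the strategy of its second player represents $z_h$.
We number all heads before all other players and keep the order within each counter.
A counter is \emph{at rest} if its position in the Gray code is divisible by four.
From rest, its next four moves are as follows: the head moves to $1$, the bit $z_h$ flips, the head returns to $0$, and one of the remaining players moves.
We call these four moves a \emph{cycle}.
Before each of them, the digit $\beta_2$ of the counter is $0,0,1,1$, respectively.
Recall that $\beta_2$ is the parity of the sum $W_2$ of the strategies in the counter other than that of the head.

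We couple the counters by a penalty.
If the head of counter $h$ plays $1$, her score is reduced by $2$ for each rule that holds and does not prescribe a flip of $z_h$, and by $2$ for each other counter with $\beta_2=1$.
The first part consists of charged tests.
So does the second, up to a change of her bonus for strategy $1$, because
\[
\beta_2=\sum_{v\text{ odd}}\big([W_2\ge v]+[W_2\le v]-1\big).
\]
No other head occurs in these tests, so the numbering of the players permits them.

The script starts with all counters at position $0$.
For every flip of a bit $z_h$ in the run, it performs one cycle of counter $h$.
There are fewer than $2^N$ flips, so no counter runs out of positions.
Whenever a head moves to $1$ in the script, her penalty is zero.
Hence every stored score is still the number of moves made by the player, and (S1) holds.

The original meters satisfy (S2) as before.
The new tests are false in an entry profile in which the head plays $0$.
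If she plays $1$, her tests for rules are false in her entry profile.
Her tests for parities read only other counters, and these do not move until she has returned to $0$.
Thus (S2) holds.

Every unlocked change moves one counter one position forward or backward.
A backward move gives a score below the stored one.
A forward move that is not in the script takes the head of a resting counter $h'$ to $1$, and we claim that she then pays a penalty.
If the next move of the script is the first or second move of a cycle of counter $h\ne h'$, the rule that holds prescribes a flip of $z_h$.
If it is the third or fourth move, counter $h$ has $\beta_2=1$.
At the end of the script, a halting rule holds.
In each case her score changes by at most $1-2<0$, which proves (S3).

By Lemma~\ref{lem:compile}, we obtain in polynomial time a game in which the script is forced.
In its last state, the second player of counter $1$ plays $1$ if and only if the machine accepts.
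\end{proof}

\section{Games of Bounded Width}
\label{sec:width}

The tasks used so far are connected to many resources.
Under proportional sharing, this is not necessary for slow convergence.
Given a weighted graph, let every vertex choose a side of a cut.
Create one resource per edge and side, whose budget is the weight of the edge and is demanded in full by both endpoints.
The unilateral improvements are then the improving flips of the cut, so by \cite{MT10}, two strategies and width four suffice for exponentially long sequences.
Ordered budget games behave differently.

Call a connection $(t,r)$ of an active task \emph{full} if $u_{t,r}=t(r)$, \emph{empty} if $u_{t,r}=0$, and \emph{partial} otherwise.
A player can attain many different utilities only through partial connections.
On the other hand, every resource has at most one partial connection at any time.
The next proof plays these two facts against each other.

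\begin{theorem}
\label{thm:upper}
For all $n,d\ge1$ and $q\ge2$, we have $T(n,q,d)\le q^{53\,d\log_2(1+n/d)}$.
Moreover, $T(n,q,1)\le nq(2nq+2)$.
\end{theorem}

\begin{proof}
Fix $q$ and $d$.
Let $f(p)$ be the largest number of states in an improvement sequence in which at most $p$ different players move, taken over all games with at most $q$ strategies per player and width at most $d$.
By Lemma~\ref{lem:basic}, $f(p)\le q^p$.
We show that
\begin{equation}
\label{eq:rec}
f(p)\le q^{15d}f(\lfloor3p/4\rfloor).
\end{equation}
Consider a sequence with first state $\sigma_0$ and let $P$ be the set of players who move in it.
As $f$ is nondecreasing, we may assume that $|P|=p\ge1$.
Let $E$ be the set of all connections of all strategies of players in $P$.
Then $|E|\le pqd$, and in any state at most $pd$ connections in $E$ belong to active tasks.

For a state and a player $i\in P$, let $E_i\subseteq E$ consist of the connections to those resources on which $i$ has a partial connection.
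Let $A_i\subseteq E_i$ consist of the connections whose task is active and precedes the partially served task of $i$ on that resource.
We call $i$ \emph{light} in this state if $|E_i|\le4qd$ and $|A_i|\le4d$.
The sets $E_i$ are pairwise disjoint, so each of the two inequalities fails for fewer than $p/4$ players.
In every state, more than $p/2$ players are therefore light.

We count the utilities that $i$ can have in states of the sequence in which she is light.
First specify her strategy.
For each of its connections, specify one of four cases: it is full, it is empty, it is partial and its task has been active ever since $\sigma_0$, or it is partial and its task was activated later.
This determines $E_i$.
Then specify $A_i\subseteq E_i$.

These data determine her utility.
Indeed, a partial connection $(t,r)$ receives $b_r$ minus the demands of the active tasks in front of $t$.
The contribution of the players in $P$ is given by $A_i$.
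The players outside $P$ never move.
If $t$ has been active since $\sigma_0$, their active tasks in front of $t$ are the same as in $\sigma_0$, and otherwise all their active tasks are in front of $t$.
The number of possible utilities is thus at most
\[
q\cdot4^d\sum_{j=0}^{4d}\binom{4qd}{j}\le q\cdot4^d(eq)^{4d}\le q^{13d}=:K,
\]
where we used $4e^4<2^8\le q^8$.

Mark a move of $i$ if she was light in at least one state since her previous move, or since $\sigma_0$ in the case of her first move.
Her utility never decreases and rises with each of her moves.
Different marked moves of $i$ are hence witnessed by different utilities, and there are at most $pK$ marked moves in total.

Split the states of the sequence greedily into maximal consecutive blocks such that the steps within a block contain at most $p/4$ marked moves.
Each block but the last contains more than $p/4$ marked moves if we include the step that leaves it.
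So there are at most $4K\le q^{15d}$ blocks.
More than $p/2$ players are light in the first state of a block, and each of them who moves within the block makes a marked move there.
Hence fewer than $3p/4$ players move within the block, which proves \eqref{eq:rec}.

Let $\Lambda=\log_2(1+n/d)$.
If $n\le d$, then $n\le d\Lambda$ and the bound $f(n)\le q^n$ suffices.
If $n>d$, then $\Lambda\ge1$.
We apply \eqref{eq:rec} $h=\lceil\log_{4/3}(n/d)\rceil\le3.41\Lambda$ times and obtain $f(n)\le q^{15dh}f(d)\le q^{15dh+d}\le q^{53d\Lambda}$.

Finally, let $d=1$, and let $F$ be the set of currently chosen strategies that have a full connection.
A strategy stays in $F$ until its player abandons it.
She never returns to it, since it cannot give her more than it already did.
Thus $F$ takes at most $2nq+1$ values along the sequence.
After a move to a strategy with connection $(t,r)$, the utility of the player is positive.
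It equals $t(r)$, or $b_r$ minus the total demand of $F$ on $r$.
Each strategy can therefore be entered at most $2nq+2$ times.
\end{proof}

\begin{corollary}
For fixed $q$ and $d$, every improvement sequence has length polynomial in $n$.
If $q$ is polynomial and $d$ is polylogarithmic in $n$, the length is at most quasi-polynomial.
\end{corollary}

The recursion \eqref{eq:rec} suggests what a matching construction should look like.
It is a counter in base $q$ whose slow digits are stored in many copies, so that no copy has to pay too many fast players.

\begin{theorem}
\label{thm:lower}
For all $n,d\ge3$ and $q\ge2$, there is an ordered budget game with at most $n$ players, at most $q$ strategies per player and width at most $d$ that has a unilateral improvement sequence of length $q^{\Omega(d\log(1+n/d))}$.
For $d\ge11$, the sequence can be chosen to be forced.
\end{theorem}

\begin{proof}
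Let $D=\max\{1,d-10\}$.
The players form levels $1,\ldots,k$, where $k$ is chosen at the end.
Let $n_\ell$ be the number of players on the first $\ell$ levels and let $m_\ell=\max\{1,\lceil n_{\ell-1}/D\rceil\}$.
Level $\ell$ consists of a \emph{flag} $F_\ell$ with strategies $\{0,1\}$ and a row of $2m_\ell$ \emph{digit players} with strategies $\{0,\ldots,q-1\}$.
The first $m_\ell$ players of the row are \emph{$X$-players} and the others are \emph{$Y$-players}.
We write $G_\ell$ for the first player of the row, $X_\ell$ for its last $X$-player and $Y_\ell$ for its last $Y$-player.
These names also stand for the current strategies.
Player indices increase with the level.
Within a level, the flag has the smallest index and the indices decrease along the row.

\medskip\noindent\emph{The script.}
There is one round for each $\nu=0,\ldots,q^k-1$.
At its start, all flags play $0$ and all digit players on level $\ell$ play the $\ell$-th digit of $\nu$ in base $q$, least significant first.
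Let $j$ be the lowest level whose digit is less than $q-1$.
The round has three phases.
\begin{enumerate}
\item The flags $F_1,\ldots,F_j$ move to $1$, in this order.
\item For $\ell=j,\ldots,1$, the $X$-players of level $\ell$ add $1$ modulo $q$ in the order of their row, and then $F_\ell$ returns to $0$.
\item For $\ell=1,\ldots,j$, the $Y$-players of level $\ell$ add $1$ modulo $q$ in the order of their row.
\end{enumerate}
In the last round we put $j=k+1$, and the script ends once $F_1,\ldots,F_k$ have moved to $1$.
The digit players alone make at least $2(q^k-1)\ge q^k$ moves.

\medskip\noindent\emph{The scores.}
To each player on level $\ell$ we assign one $X$-player and one $Y$-player from every level $h>\ell$.
By the choice of $m_h$, this can be done so that nobody is assigned to more than $D$ players and $F_1$ gets $X_h$ and $Y_h$.
In addition, we assign $X_\ell$ and $Y_\ell$ to $F_\ell$.
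Let $\xi_i$ and $\eta_i$ be the numbers whose digits in base $q$ are the strategies of the $X$-players and the $Y$-players assigned to $i$, respectively.
The lowest level is least significant, and both numbers are $0$ if nobody is assigned to $i$.
With $q_i=|\mathcal S_i|$, we give player $i$ the score
\begin{equation}
\label{eq:clock}
C_i(x)=
\begin{cases}
q_i\xi_i & \text{if }x_i=0,\\
q_i\eta_i+x_i & \text{if }x_i\ge1.
\end{cases}
\end{equation}
This takes two meters.
The number $q_i\xi_i$ is a constant minus a sum $\sum_{i'}a_{i'}(x_{i'})$ over the assigned $X$-players, where $a_{i'}(e)$ is a positive integer multiple of $q-1-e$.
Take a budget $\theta$ above the maximum of this sum, and let $a_i(0)=\theta$ and $a_i(e)=0$ for $e\ge1$.
The shortfall equals the sum if $x_i=0$ and is zero otherwise.
The meter for $\eta_i$ is analogous, with $a_i(0)=0$ and $a_i(e)=\theta$ for $e\ge1$.
The remaining terms are bonuses.

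Whenever an $X$-player assigned to $i$ moves, we have $x_i=q_i-1$.
Whenever a $Y$-player assigned to $i$ moves, we have $x_i=0$.
This proves (S2), and it shows that $C_i$ is constant between the moves of $i$.

At the start of a round, $\xi_i$ and $\eta_i$ have a common value $w_i$.
They still have this value when a flag $i$ moves to $1$ or a digit player $i$ on level $j$ moves, so such a move raises $C_i$ by one.
Every other move takes a player $i$ from $q_i-1$ to $0$.
At that moment her assigned $X$-players have completed the round and her assigned $Y$-players have not moved in it.
Hence $\xi_i=w_i+1$ and $\eta_i=w_i$, and $C_i$ rises from $q_iw_i+q_i-1$ to $q_i(w_i+1)$.
This proves (S1).

If $3\le d\le10$, we delete the flags and their moves and add no further components.
No meter reads a flag, so (S1) and (S2) still hold.
Lemma~\ref{lem:compile} gives a game of width at most $D+2=3$.

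\medskip\noindent\emph{Excluding all other moves.}
Let $d\ge11$.
A \emph{guard} of player $i$ is an inequality $\sum_{i'\ge i}a_{i'}(x_{i'})\le\theta$ attached to some of her strategies.
With $Q=2q^k$, we realize it as a meter with budget $Q(\theta+1)$ and functions $Qa_{i'}$ for $i'>i$.
In this meter, $i$ has the value $Q(a_i(s)+1)$ for each strategy $s$ to which the guard is attached, and $0$ for the others.
The shortfall is at least $Q$ if she plays an attached strategy and the inequality fails, and it is zero otherwise.
Since $0\le C_i<Q$, a move that violates a guard of the moving player gives her a negative score.
We add the following components on every level $\ell$, reading $F_{k+1}$ as $0$.
\begin{itemize}
\item[(a)] Every digit player other than $G_\ell$ has two guards, attached to all her strategies, which say that her digit $e$ equals the digit $e'$ of her predecessor in the row.
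They are $e+(q-1-e')\le q-1$ and $(q-1-e)+e'\le q-1$.
\item[(b)] The first $Y$-player is locked unless $Y_{\ell-1}=0$. For $\ell=1$, she is instead locked unless $F_1=0$.
\item[(c)] $G_\ell$ is locked unless $F_\ell=1$ and $F_{\ell+1}=0$.
There is a constraint $G_\ell+(q-1-Y_\ell)\le q$, that is, $G_\ell\le Y_\ell+1$.
\item[(d)] $F_\ell$ has the guard $X_\ell+Y_\ell\le2q-3$, attached to her strategy $0$.
For $\ell\ge2$, she is locked unless $F_{\ell-1}=1$ and $G_{\ell-1}=Y_{\ell-1}=q-1$.
\end{itemize}
Throughout the script, $G_\ell$ is $Y_\ell$, $Y_\ell+1$ or $0$, so the constraints hold.
The keys used in the initial profile belong to players of smaller index, and all guards hold in this profile.
The guards in (a) hold after each move of their owner.
When $F_\ell$ returns to $0$, we have $Y_\ell\le q-2$ if $\ell=j$ and $X_\ell=0$ if $\ell<j$, so her guard holds as well.
The guards thus have no shortfall in entry profiles.
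Consequently (S2) remains true and the stored scores are still the values $C_i$.

It remains to check that each player is unlocked when it is her turn, and that (S3) holds.
We fix a round and go through the players.

A digit player other than $G_\ell$ can avoid a negative score only by copying her predecessor.
The two differ only from the move of the predecessor until her own move.
These moves are consecutive, unless she is the first $Y$-player.
In that case $\ell\le j$, and her lock holds her until $F_1$ returns to $0$ (if $\ell=1$) or $Y_{\ell-1}$ moves from $q-1$ to $0$ (if $\ell\ge2$).
This is the move just before hers.

Player $G_\ell$ is locked throughout the round if $\ell>j$.
Player $G_j$ is unlocked from her turn until $F_j$ returns to $0$.
In this period a digit $e$ gives her the score $qw_{G_j}+e$, and $Y_j$ still plays the old digit.
The constraint excludes every increase except the one in the script, and decreases lower her score.
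Now let $\ell<j$ and $w=w_{G_\ell}$.
During the first phase, $G_\ell$ plays $q-1$ and a digit $e$ gives her $qw+e$, so every change lowers her score.
After this phase, she is unlocked from her turn until $F_\ell$ returns to $0$.
In this period the digit $0$ gives her $qw+q$ and a digit $e\ge1$ gives her $qw+e$.
Every change other than her move from $q-1$ to $0$ lowers her score.

The flag $F_1$ is never locked.
For $\ell\ge2$, the flag $F_\ell$ is locked throughout the round if $\ell>j$.
For $\ell=j+1$, this is because $Y_j<q-1$ while $F_j=1$.
If $2\le\ell\le j$, she is unlocked from the move of $F_{\ell-1}$ to $1$ until $G_{\ell-1}$ moves or the script ends.
For every $\ell\le j$, the unlocked period of $F_\ell$ in the round therefore begins with her turn to move to $1$ and contains all her moves.

Let $w=w_{F_\ell}$.
While $F_\ell$ plays $1$, her stored score is $2w+1$.
Until $X_\ell$ has moved, a return to $0$ gives her at most $2w$ if $\ell=j$ and violates her guard if $\ell<j$.
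Once $X_\ell$ has moved, it is her turn.
Afterwards her stored score is $2w+2$.
For $\ell\ge2$, we have $\eta_{F_\ell}=w$ until she is locked again.
For $\ell=1$, we have $\eta_{F_1}\le w$ until $Y_j$ makes the last move of the round, because $F_1$ is assigned $Y_1,\ldots,Y_k$.
In both cases another move to $1$ gives her at most $2w+1$.
This proves (S1) and (S3), so the script is forced.

\medskip\noindent\emph{Width and length.}
A strategy is connected to a private resource, to at most one meter for the score \eqref{eq:clock} of its own player, and to at most $D+1$ such meters of other players.
The components (a)--(d) add at most the following numbers of connections.
\begin{center}
\begin{tabular}{r|c|c|c|c}
Player & $F_\ell$ & $G_\ell$ & $Y_\ell$ & other digit players\\ \hline
Guards & 1 & 3 & 3 & 5\\
Own lock and keys & 3 & 2 & 3 & 1\\
Constraints & 0 & 1 & 1 & 0
\end{tabular}
\end{center}
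The width is thus at most $D+10=d$.

For every $d\ge3$, we have $n_1=3$ and $n_\ell\le(1+2/D)n_{\ell-1}+3$, hence $n_k\le\frac{3D}2(e^{2k/D}-1)$.
With $\kappa=\frac D2\ln(1+\frac{2n}{3D})$, we can afford $k=\max\{1,\lfloor\kappa\rfloor\}\ge\kappa/2$ levels.
Since $d/11\le D\le d$, we get $k\ge\frac d{66}\ln(1+n/d)$, and the sequence has at least $q^k$ steps.
\end{proof}

At width two, this construction leaves no connection for a private resource.
A digit player then has to gain by \emph{raising} her demand on the resource of a faster player, whose utility must nevertheless go up.
We achieve this by shifting the slow players along the resources of the fast ones.

\begin{theorem}
\label{thm:two}
For $n\ge4$ and $2\le q\le n$, there is an ordered budget game with at most $n$ players, at most $q$ strategies per player and width two that has a unilateral improvement sequence of length $q^{\Omega(\log n)}$.
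\end{theorem}

\begin{proof}
Let $g=\min\{q,\lfloor\sqrt n\rfloor\}$, so that $g\ge2$ and $g\ge q^{1/3}$.
We use the script of Theorem~\ref{thm:lower} in base $g$, without flags and with $m_\ell=n_{\ell-1}+g$.
Then $n_k=g(3^k-1)$, and $k=\lfloor\log_3(1+\sqrt n)\rfloor\ge1$ levels need at most $n$ players.
The script has at least $g^k=q^{\Omega(\log n)}$ steps.

We define the game directly.
The players are numbered level by level.
Player $i$ has two resources $r^X_i$ and $r^Y_i$ and a private resource, all with the same budget $B$.
With the digit $0$ she demands $B$ on $r^X_i$, and with every other digit she demands $B$ on $r^Y_i$.
In addition, the $p$-th $X$-player of level $\ell$ places with the digit $e$ the \emph{side demand}
\[
g^\ell\big(2(m_\ell-p)+e+1\big)
\]
on $r^X_{p-e}$ if $1\le p-e\le n_{\ell-1}$, and on her private resource otherwise.
The $Y$-players do the same with the resources $r^Y$.
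We choose $B$ larger than the sum of all side demands and initially order the tasks by decreasing player index.

When an $X$-player moves, all players $i$ on lower levels play $g-1$ and do not use $r^X_i$.
When a $Y$-player moves, they play $0$ and do not use $r^Y_i$.
Hence a demand of $B$ is always behind all active side demands on its resource.
The side demands are fully served, and the demand of $B$ receives the rest.

Consider a move of a player $i$ on level $\ell$.
At this moment, the $X$-players of each level $h>\ell$ play a common digit $e_h$.
Exactly one of them has a side demand on $r^X_i$, namely the one at position $p=i+e_h\le m_h$.
It amounts to $g^h(2(m_h-i)+1-e_h)$.
Thus $r^X_i$ offers player $i$ a constant plus $\sum_{h>\ell}g^he_h$.
The same holds for $r^Y_i$ and the digits of the $Y$-players, with the same constant.
Her own side demand is a constant plus $g^\ell x_i$.

Before and after the move, her utility is therefore the same constant plus $g^\ell C_i$, where $C_i$ is given by \eqref{eq:clock} in base $g$.
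As shown in the proof of Theorem~\ref{thm:lower}, the move raises $C_i$ by one, so it is an improvement step.
\end{proof}

Together, Theorems~\ref{thm:upper}, \ref{thm:lower} and~\ref{thm:two} give the following result.

\begin{corollary}
For $n,d\ge3$ and $q\ge2$, we have $T(n,q,d)=q^{\Theta(d\log(1+n/d))}$.
The same holds for $d=2$ if $n\ge4$ and $2\le q\le n$.
In particular, $d=1$ is the only positive width for which $T(n,q,d)$ is bounded by a polynomial in $n$ and $q$.
\end{corollary}

\begin{thebibliography}{10}

\bibitem{DFRS15}
M.~Drees, M.~Feldotto, S.~Riechers, and A.~Skopalik.
On existence and properties of approximate pure Nash equilibria in bandwidth allocation games.
In \emph{Proc.\ SAGT}, 2015. arXiv:1507.02908.

\bibitem{DFRS17}
M.~Drees, M.~Feldotto, S.~Riechers, and A.~Skopalik.
Pure Nash equilibria in restricted budget games.
In \emph{Proc.\ COCOON}, pages 175--187, 2017.

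\bibitem{DRS14}
M.~Drees, S.~Riechers, and A.~Skopalik.
Budget-restricted utility games with ordered strategic decisions.
In \emph{Proc.\ SAGT}, pages 110--121, 2014. arXiv:1407.3123.

\bibitem{FPT04}
A.~Fabrikant, C.~H. Papadimitriou, and K.~Talwar.
The complexity of pure Nash equilibria.
In \emph{Proc.\ STOC}, 2004.

\bibitem{KM72}
V.~Klee and G.~J. Minty.
How good is the simplex algorithm?
In \emph{Inequalities III}, pages 159--175. Academic Press, 1972.

\bibitem{Knuth}
D.~E. Knuth.
\emph{The Art of Computer Programming, Volume 4A}.
Addison-Wesley, 2011.

\bibitem{LT25}
G.~Lavie and T.~Tamir.
Coordination mechanisms with rank-based utilities.
arXiv:2502.03113, 2025.

\bibitem{MT10}
B.~Monien and T.~Tscheuschner.
On the power of nodes of degree four in the local max-cut problem.
In \emph{Proc.\ CIAC}, pages 264--275, 2010.

\bibitem{PSY90}
C.~H. Papadimitriou, A.~A. Sch\"affer, and M.~Yannakakis.
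On the complexity of local search.
In \emph{Proc.\ STOC}, 1990.

\bibitem{SV08}
A.~Skopalik and B.~V\"ocking.
Inapproximability of pure Nash equilibria.
In \emph{Proc.\ STOC}, 2008.

\end{thebibliography}

\end{document}
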